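# Macbeath Sampling: Almost Linear Time for Positive Semidefinite Stencils on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel stochastic Newton method for linear systems given by a scalar constant-coefficient stencil with nonnegative symbol, restricted to the $N$ lattice points of a convex subset of $[0,n]^d$. The dimension and the number of stencil coefficients are fixed. We construct overlapping blocks, each with an approximate Newton step computable by FFT, for which the serial rate and the parallelization parameter agree up to a factor $n^{o(1)}$. Every such system can therefore be solved to relative energy error $\varepsilon$ in $Nn^{o(1)}\log(1/\varepsilon)$ exact arithmetic operations. The bound does not depend on the condition number, the zeros of the symbol, the width of the stencil or the shape of the convex set.

## 1 Introduction

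Block methods replace one large linear system by many small ones. In the parallel stochastic Newton method (PSN) of Mutný and Richtárik [1], which extends SDNA [2], each of $c$ processors takes a Newton step on its own random block $\hat S$. On a quadratic with Hessian $\mathbf M$, the method is governed by
$$\sigma_1=\lambda_{\min}\big(\mathbf M^{1/2}\mathbb E[(\mathbf M_{\hat S})^{-1}]\mathbf M^{1/2}\big),\qquad \theta=\lambda_{\max}\big(\mathbf M^{1/2}\mathbb E[(\mathbf M_{\hat S})^{-1}]\mathbf M^{1/2}\big).$$
The rate proved in [1] is $c\sigma_1/(1+(c-1)\theta)$, which saturates at $\sigma_1/\theta$. A leading example there is the banded Toeplitz matrix of a finite difference scheme, sampled by windows of consecutive coordinates. The general bound obtained for such windows involves the condition number. This leaves open whether cheap blocks can make $\sigma_1/\theta$ insensitive to conditioning, particularly in several dimensions, where banded elimination is no longer fast.

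Known fast solvers rely on additional structure. Nearly linear time is available for diagonally dominant matrices [3], but slightly larger classes are as hard as general linear systems [4]. Multigrid theory for Toeplitz and related matrices concentrates on rectangular grids and symbols with isolated zeros [5, 6]. Circulant and sine transform preconditioners are in general not spectrally equivalent in several dimensions [7], and superfast multilevel Toeplitz solvers are singled out as a challenge in [8]. Non-rectangular domains have been treated by circulant embedding [9]. For a general narrow stencil, the standard guarantee is that of nested dissection [10], which is polynomially superlinear.

We show that a nonnegative symbol and a convex domain suffice for almost linear time.

### 1.1 Contributions

We construct a *sampling that depends only on the domain*. For all stencils with a bounded number of coefficients and a nonnegative symbol, it gives $\theta/\sigma_1=n^{o(1)}$ in any fixed dimension, with blocks that are handled by FFT. The symbol may vanish on curves or surfaces. The domain may be a ball, a cone, or a polytope with arbitrarily many facets.

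The blocks are ellipsoids modelled on Macbeath regions, and the analysis has two main steps. First, the energy of a vector near a Macbeath region is controlled by a block Newton step on a dilate of that region (Lemma 4). Second, an *induction on scales* sums these estimates with subpolynomial loss, although the dilates can overlap heavily (Proposition 1).

Several tools are borrowed. Macbeath regions come from convex geometry [11], and coverings by the regions of an expanded body appear in [12]. Lemmas 1 and 3 adapt inequalities of Hörmander [13] and Malgrange [14] to exponential sums, the former by means of Nazarov's theorem [15]. Induction on scales with a small loss is familiar from decoupling theory [16]. Lemma 5 and the form of the block solver are standard in domain decomposition [17].

### 1.2 Notation

**Constants.** The letter $C$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the dimension $d$ and the bound $s$ on the number of coefficients. Real arithmetic, comparisons, square roots and rounding have unit cost.

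**Vectors.** Vectors are finitely supported functions on $\mathbb Z^d$. For a periodic weight $w\ge0$ we write
$$\hat u(\zeta)=\sum_y u(y)e^{\mathrm i\langle\zeta,y\rangle},\qquad \|u\|_w^2=(2\pi)^{-d}\int_{[0,2\pi]^d}|\hat u|^2w .$$

**Bodies.** A *body* is an origin-symmetric compact convex set $E$ with nonempty interior. Its norm is $|\cdot|_E$ and its polar is $E^\circ$. With $m=s+2d+1$, put
$$[\phi]_E=\sup\{|\partial_{v_1}\cdots\partial_{v_k}\phi(y)|:\ 0\le k\le m,\ v_i\in E,\ y\in\mathbb R^d\}.$$
By John's theorem, $\operatorname{vol}E\cdot\operatorname{vol}E^\circ\asymp1$. It also gives a *standard partition of unity* $\sum_p\psi_p=1$ for $E$. Here $\psi_p$ is supported in $p+E$, $[\psi_p]_E\lesssim1$, and each translate of $rE$, $r\ge1$, contains $O(r^d)$ of the points $p$.

**Sampling a matrix.** For a bounded set $S$, the matrix $\mathbf M_S$ is the principal submatrix on the lattice points of $S$. As in [1], $(\mathbf M_S)^{-1}$ is its inverse padded with zeros.

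## 2 Main Assumptions and Macbeath Regions

### 2.1 Assumptions

**Assumption 1 (Stencil).** $\mathbf M=(a_{x-y})_{x,y\in\mathbb Z^d}$ is real and symmetric. The set $\Sigma=\{k:a_k\ne0\}$ is nonempty and has at most $s$ elements. The symbol $f(\omega)=\sum_ka_ke^{\mathrm i\langle\omega,k\rangle}$ is nonnegative on $\mathbb R^d$.

**Assumption 2 (Convex domain).** $\Omega$ is the nonempty set of lattice points of a convex subset of $[0,n]^d$, where $n\ge16$. It is given as a list of $N$ points.

We solve $\mathbf M_\Omega u=h$, that is, we minimize $\frac12\langle u,\mathbf Mu\rangle-\langle h,u\rangle$ over vectors vanishing outside $\Omega$. Since $\langle u,\mathbf Mu\rangle=\|u\|_f^2$, every $\mathbf M_S$ is positive definite. Below, a *symbol* always means one satisfying Assumption 1, and $\Sigma(f)$ is its set of offsets.

### 2.2 Macbeath regions

Fix the parameters
$$q=1+\lceil(\log n)^{1/(d+2)}\rceil,\qquad L=q^{d+1},\qquad C_0=d(d+1),\qquad \rho=\frac1{1000\,C_0L}.$$
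Let $K$ be a full-dimensional compact convex set. Choose a center $o$ such that $K-o\subset C_0D$, where $D=(K-o)\cap(o-K)$. The center of an approximate John ellipsoid has this property.

**Definition 1.** For $-L\le j\le L$, let $K_j=o+(1+2^{-j})(K-o)$. The *Macbeath body of level $j$* at an interior point $x$ of $K_j$ is
$$E_j(x)=(K_j-x)\cap(x-K_j).$$
Its norm is
$$|v|_{x,j}=\max_{\xi\in(K-o)^\circ}\frac{|\langle\xi,v\rangle|}{2^{-j}+1-\langle\xi,x-o\rangle}.\tag{1}$$

The algorithm uses level $L$ only. The other levels serve the analysis.

**Remark 1.** If a set of lattice points is not full-dimensional, we work in the lattice points of its affine hull, identified with $\mathbb Z^{d'}$. The restriction of $\mathbf M$ is translation invariant and positive semidefinite, with at most $s$ coefficients. It therefore satisfies Assumption 1.

## 3 The Algorithm

### 3.1 Construction of the blocks

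A block well inside the domain is handled by FFT. A block near the boundary is again the set of lattice points of a convex set, of much smaller volume, and is treated recursively.

> **Algorithm 1: Blocks$(\Omega')$**
>
> 1. If $|\Omega'|=1$, output the block $\Omega'$ with the matrix $(\mathbf M_{\Omega'})^{-1}$ and return.
> 2. Work in the affine hull of $\Omega'$. Set $K=\operatorname{conv}\Omega'$ and find a center $o$.
> 3. While some $x\in\Omega'$ is unmarked in this call:
>    - Find a centered ellipsoid $A_x$ with $A_x\subset\rho E_L(x)\subset C_0A_x$, and mark the points of $x+A_x$.
>    - Set $S_x=\Omega'\cap(x+2A_x)$ and $S_x^+=\Omega'\cap(x+3A_x)$.
>    - If $x-o\in(1-2^{-L})(K-o)$, output the block $S_x^+$ with the matrix of Lemma 7 for $x$ and $A_x$. Otherwise call Blocks$(S_x)$.

Let $S_1,\dots,S_J$ and $\mathbf H_1,\dots,\mathbf H_J$ be the output of Blocks$(\Omega)$. *Macbeath sampling* chooses one of these blocks uniformly.

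### 3.2 Parallel formulation

We use the iteration of [1], with $\mathbf H_a$ in place of the exact block inverse.

> **Algorithm 2: PSN with Macbeath sampling**
>
> **Parameters:** number of processors $c$; aggregation parameter $b$; initial point $u^0$.
>
> For $k=0,1,\dots$, draw $a_1,\dots,a_c$ independently and uniformly from $\{1,\dots,J\}$, and set
> $$u^{k+1}=u^k-\frac1b\sum_{i=1}^c\mathbf H_{a_i}(\mathbf M_\Omega u^k-h).$$

### 3.3 Main convergence result

For a sufficiently large $C=C(d,s)$, put
$$\Gamma=\exp\Big(C(\log n)^{1-\frac1{d+2}}\log\log n\Big)=n^{o(1)}.$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 takes at most $\Gamma N$ operations. Its blocks do not depend on the stencil, and $\sum_a|S_a|\le\Gamma N$. Each $\mathbf H_a$ satisfies $0\preceq\mathbf H_a\preceq(\mathbf M_{S_a})^{-1}$ and can be applied in $O(|S_a|\log n)$ operations. Moreover,*
$$\Gamma^{-1}(\mathbf M_\Omega)^{-1}\preceq\sum_a\mathbf H_a\preceq\sum_a(\mathbf M_{S_a})^{-1}\preceq\Gamma(\mathbf M_\Omega)^{-1}.\tag{2}$$
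*In particular, Macbeath sampling has $1/(\Gamma J)\le\sigma_1\le\theta\le\Gamma/J$.*

**Theorem 2.** *Under the same assumptions, let $u^*=(\mathbf M_\Omega)^{-1}h$ and $0<\varepsilon\le1/2$.*

*(a) With $b=1+(c-1)\Gamma/J$, Algorithm 2 satisfies*
$$\mathbb E\|u^{k+1}-u^*\|_f^2\le\Big(1-\frac{c}{b\,\Gamma J}\Big)\mathbb E\|u^k-u^*\|_f^2 .$$
*For every $c\le J$, it reduces the expected squared error by a factor $\varepsilon$ in $(J/c)\,n^{o(1)}\log(1/\varepsilon)$ iterations, with expected total work $Nn^{o(1)}\log(1/\varepsilon)$.*

*(b) Conjugate gradients preconditioned by $\sum_a\mathbf H_a$ deterministically find $u$ with $\|u-u^*\|_f\le\varepsilon\|u^*\|_f$ in $Nn^{o(1)}\log(1/\varepsilon)$ operations. After the setup, the parallel depth is $n^{o(1)}\log(1/\varepsilon)$.*

Both theorems are proved in Appendix A from the results of the next section.

## 4 Complexity Analysis

### 4.1 Symbol lemmas

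We use the Turán–Nazarov inequality [15]. If $g(t)=\sum_{k=1}^sc_ke^{\mathrm i\lambda_kt}$ with real $\lambda_k$, and $A$ is a subset of positive measure of an interval $I$, then
$$\sup_I|g|\le(C|I|/|A|)^{s-1}\sup_A|g|.\tag{3}$$
For $g\not\equiv0$, the set where $|g|\le\delta\sup_I|g|$ therefore has measure at most $C\delta^{1/s}|I|$. Consequently,
$$\frac1{|I|}\int_I\log\frac{\sup_I|g|}{|g|}\lesssim1,\qquad \sup_I|g|\lesssim\frac1{|I|}\int_I|g|.\tag{4}$$

For a body $E$, let $f_E(\omega)>0$ be the average of $f$ over $\omega+E^\circ$.

**Lemma 1.** *Let $f$ be a symbol and $E$ a body.*

*(a) $f\lesssim f_E$, and $r^{-d}f_E\le f_{E/r}\lesssim r^sf_E$ for $r\ge1$. Also, $f_E(\omega+\eta)\lesssim(1+|\eta|_{E^\circ})^{s+d}f_E(\omega)$.*

*(b) If $\phi$ is supported in a translate of $E$, then $\|\phi v\|_{f_E}\lesssim[\phi]_E\|v\|_{f_E}$ for every $v$.*

*(c) If $u$ is supported in a translate of $E$, then $\|u\|_{f_E}\lesssim\|u\|_f$.*

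*(d) There is a symbol $g\asymp f_E$ with $\Sigma(g)\subset\Sigma(f)\cap E$. We call it the blur of $f$ at $E$.*

*Proof.* (a) For $\xi\in\partial E^\circ$, (3) and (4) give
$$\sup_{0\le t\le r}f(\omega+t\xi)\lesssim r^s\int_{1/2}^1f(\omega+t\xi)\,dt.$$
Integration in polar coordinates yields $f\lesssim f_E$ and $f_{E/r}\lesssim r^sf_E$. If $r\ge1+|\eta|_{E^\circ}$, then $\eta+E^\circ\subset rE^\circ$, so $f_E(\omega+\eta)\le r^df_{E/r}(\omega)$. The remaining claims follow.

(b) Write $\phi(y)=\int\Phi(\eta)e^{\mathrm i\langle\eta,y\rangle}d\eta$. Integration by parts gives
$$|\Phi(\eta)|\lesssim[\phi]_E\operatorname{vol}(E)(1+|\eta|_{E^\circ})^{-m}.$$
Since $\widehat{\phi v}(\omega)=\int\Phi(\eta)\hat v(\omega+\eta)d\eta$, the claim follows from Minkowski's inequality and (a).

(c) After a lattice translation, $u$ is supported in $2E$. Fix $\eta\in E^\circ$, and put $w(\omega)=\max_{|t|\le1}f(\omega+t\eta)$ and $p(t)=1/(\pi(1+t^2))$. Applying (4) on the intervals $|t|\le2^k$ and summing over $k\ge0$, we get
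$$\int\log\frac{w(\omega)}{f(\omega+t\eta)}\,p(t)\,dt\le C\qquad\text{whenever }w(\omega)>0.$$
The function $G(\zeta)=e^{2\mathrm i\zeta}\hat u(\omega+\zeta\eta)$ is bounded and holomorphic in the upper half-plane. Hence $\log|G(\mathrm i)|\le\int\log|G(t)|\,p(t)\,dt$. By Jensen's inequality,
$$|\hat u(\omega+\mathrm i\eta)|^2w(\omega)\lesssim\int(|\hat u|^2f)(\omega+t\eta)\,p(t)\,dt .$$
Integrating over $\omega$ gives $\|e^{-\langle\eta,\cdot\rangle}u\|_w\lesssim\|u\|_f$.

Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(t)=e^t$ on $[-2,2]$. By (3), $w(\omega+t\eta)\lesssim(1+|t|)^sw(\omega)$. The argument of (b), in one variable, shows that multiplication by $\chi(\langle\eta,\cdot\rangle)$ is bounded for $\|\cdot\|_w$. Thus $\|u\|_w^2\lesssim\|u\|_f^2$. Now use $w\ge f(\cdot+\eta)$ and average over $\eta\in E^\circ$.

(d) Choose linear coordinates with $[-1,1]^d\subset E\subset[-d,d]^d$. Let $\beta$ be the $2m$-fold convolution of the indicator of $[-\frac1{2m},\frac1{2m}]$. Define $g$ by multiplying $a_k$ by $\prod_i\beta(k_i)$ in these coordinates. Then $g$ is the convolution of $f$ with a constant multiple of $\prod_i(\sin(\eta_i/2m)/\eta_i)^{2m}$. This kernel is nonnegative, bounded below on $E^\circ$, and $O((1+|\eta|_{E^\circ})^{-2m})$. Apply (a). ∎

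**Lemma 2.** *Let $u$ be supported in a translate of $E$, and let $0<\delta\le1$.*

*(a) $\|\phi u\|_f\lesssim[\phi]_E\|u\|_f$ for every $\phi\in C^m$.*

*(b) $u$ is a sum of $O(\delta^{-d})$ vectors of $f$-norm $O(\delta^{-m})\|u\|_f$, each supported in $\operatorname{supp}u$ and in a translate of $\delta E$.*

*(c) If $g$ is the blur of $f$ at $\delta E$, then $\|u\|_f^2\lesssim\|u\|_g^2\lesssim\delta^{-s}\|u\|_f^2$.*

*Proof.* For (a), cut $\phi$ off outside a translate of $2E$ and apply Lemma 1(a)–(c) to $2E$. For (b), apply (a) to a standard partition of unity for $\delta E$. Part (c) follows from Lemma 1(a), (c) and (d). ∎

**Lemma 3 (Division).** *Let $F(\zeta)=\sum_{k=1}^sc_ke^{\mathrm i\langle\zeta,\lambda_k\rangle}$ on $\mathbb C^d$, where the $\lambda_k\in\mathbb R^d$ have Euclidean norm at most $1$. If $G$ is entire and $|\zeta_0|\le C_0$, then*
$$|G(\zeta_0)|^2\sup_{|\zeta|\le\sqrt d}|F|^2\lesssim\int_{|\zeta-\zeta_0|\le1/2}|FG|^2 .$$

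*Proof.* Otherwise there are $F_\nu$, $G_\nu$ and $\zeta_\nu\to\zeta_*$ for which the supremum is $1$, $G_\nu(\zeta_\nu)=1$, and the integral tends to $0$.

In each variable, $F_\nu$ satisfies a monic linear differential equation of order $s$ with bounded constant coefficients. Together with Cauchy's estimates, this gives $|\partial^\alpha F_\nu(0)|\le C^{1+|\alpha|}$. A subsequence therefore converges locally uniformly to an entire function $F_*\not\equiv0$.

Choose a circle of radius less than $1/4$, centered at $\zeta_*$ and lying in a complex line, on which $F_*$ has no zero. By the mean value inequality, $F_\nu G_\nu\to0$ uniformly on $|\zeta-\zeta_\nu|\le1/4$. Hence $G_\nu\to0$ uniformly on the translate of this circle centered at $\zeta_\nu$. This contradicts the maximum principle. ∎

For a bounded set $W$, define
$$\Delta_f(u;W)=\langle\mathbf Mu,(\mathbf M_W)^{-1}\mathbf Mu\rangle=\sup_{\operatorname{supp}v\subset W}\frac{|\langle\mathbf Mu,v\rangle|^2}{\|v\|_f^2}\le\|u\|_f^2 .$$
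This is the energy removed from $u$ by a Newton step on $W$. The set $W$ may extend outside $\Omega$.

**Lemma 4 (Local estimate).** *Let $x$ be an interior lattice point of a compact convex set $K'$, and let $E=(K'-x)\cap(x-K')$. Suppose that $\Sigma(f)\subset E$, $\operatorname{supp}u\subset K'$ and $\operatorname{supp}\phi\subset x+E$. Then, for $R\ge2$,*
$$\|\phi u\|_f^2\lesssim[\phi]_E^2\Big(\Delta_f(u;x+RE)+e^{-R/2}\|u\|_f^2\Big).$$

*Proof.* Take $x=0$. Let $\mu$ be the centroid of $K'^\circ$ and put $\eta=-(d+1)\mu$, so that $|\eta|_{E^\circ}\le d+1$. Minkowski's centroid theorem states that $K'^\circ-\mu\subset-d(K'^\circ-\mu)$. Thus every $\xi\in K'^\circ$ satisfies $-\xi=d\xi'+\eta$ for some $\xi'\in K'^\circ$.

For $y\in K'$ it follows that $|\langle\xi,y\rangle|\le\max(1,d+\langle\eta,y\rangle)$. Since also $\langle\eta,y\rangle\ge-d-1$, we obtain
$$\langle\eta,y\rangle\ge|y|_E-d-2\qquad(y\in K').\tag{5}$$

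Choose a Euclidean norm on frequencies with $|\cdot|_{E^\circ}\le|\cdot|\le\sqrt d\,|\cdot|_{E^\circ}$. Because $\Sigma(f)\subset E$, Lemma 3 applies to $F=f(\omega+\cdot)$, $G=\hat u(\omega+\cdot)$ and $\zeta_0=\mathrm i\eta$. The supremum of $|F|$ there is at least $f_E(\omega)$. Divide by $f_E(\omega)$, integrate over $\omega$, and use Lemma 1(a) for the real shifts. This gives
$$\|e^{-\langle\eta,\cdot\rangle}u\|_{f_E}\lesssim\sup_{|\eta'-\eta|_{E^\circ}\le1/2}\|e^{-\langle\eta',\cdot\rangle}\mathbf Mu\|_{1/f_E}.\tag{6}$$

We estimate the right side by duality. Let $\|v\|_{f_E}=1$, and let $\psi_p$ be a standard partition of unity for $E$. Lemma 1(a), (b) give
$$|\langle\mathbf Mu,\psi_pe^{-\langle\eta',\cdot\rangle}v\rangle|\lesssim e^{-\langle\eta',p\rangle}\Delta_f(u;p+E)^{1/2}.$$
The left side vanishes unless $p\in K'+2E$. For those $p$, (5) gives $\langle\eta',p\rangle\ge\frac12|p|_E-C$. Summing separately over $|p|_E\le R-1$ and $|p|_E>R-1$ bounds (6) by
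$$C\Delta_f(u;RE)^{1/2}+Ce^{-R/4}\|u\|_f .$$
Finally, multiply by $\phi e^{\langle\eta,\cdot\rangle}$ and use Lemma 1(a), (b) again. ∎

### 4.2 Sampling lemmas

**Lemma 5.** *Let $W_x$ be a finite family of bounded sets, and let $v_x$ denote vectors supported in $W_x$.*

*(a) If each $W_x+\Sigma(f)$ meets at most $\nu$ members of the family, then $\|\sum v_x\|_f^2\le\nu\sum\|v_x\|_f^2$.*

*(b) If the conclusion of (a) holds for all $v_x$, then $\sum\Delta_f(u;W_x)\le\nu\|u\|_f^2$ for all $u$. If also $W_x\subset\Omega$, then $\sum(\mathbf M_{W_x})^{-1}\preceq\nu(\mathbf M_\Omega)^{-1}$.*

*(c) If $W_x\subset\Omega$ and every $u$ on $\Omega$ can be written as $\sum v_x$ with $\sum\|v_x\|_f^2\le\nu\|u\|_f^2$, then $(\mathbf M_\Omega)^{-1}\preceq\nu\sum(\mathbf M_{W_x})^{-1}$.*

*Proof.* For (a), expand the square and bound each nonzero term by $\frac12(\|v_x\|_f^2+\|v_y\|_f^2)$.

For (b), take $v_x=(\mathbf M_{W_x})^{-1}\mathbf Mu$. Then $Z=\sum\Delta_f(u;W_x)$ equals both $\sum\|v_x\|_f^2$ and $\langle\mathbf Mu,\sum v_x\rangle$. Hence $Z\le\|u\|_f\sqrt{\nu Z}$. The matrix inequality is the case $u=(\mathbf M_\Omega)^{-1}h$.

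For (c), the same choice of $u$ gives
$$\|u\|_f^2=\sum\langle h,v_x\rangle\le\Big(\sum\langle h,(\mathbf M_{W_x})^{-1}h\rangle\Big)^{1/2}\sqrt\nu\,\|u\|_f.\qquad∎$$

Until the end of Section 4.3 we consider one call of Algorithm 1. We write $\Omega$ for its argument and $d'\le d$ for the dimension of $K=\operatorname{conv}\Omega$. The letter $P$ denotes a quantity of the form $L^C$, which may change from line to line.

Put $r_j=3\rho(L+1-j)$, so that $r_j+\rho\le1/100$ at every level. For $x\in\Omega$, mollification gives a cutoff $\phi_{x,j}$ with
$$\phi_{x,j}=1\text{ on }x+r_jE_j(x),\qquad \operatorname{supp}\phi_{x,j}\subset Q_j(x):=x+(r_j+\rho)E_j(x),\qquad[\phi_{x,j}]_{E_j(x)}\le P .$$
A set $X\subset\Omega$ is *$j$-separated* if the sets $x+\rho^2E_j(x)$, $x\in X$, are disjoint.

**Lemma 6.** *Let $-L\le i\le j\le L$.*

*(a) If $|y-x|_{x,j}\le\lambda<1$, then $(1-\lambda)E_j(x)\subset E_j(y)\subset(1+\lambda)E_j(x)$.*

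*(b) For $x\in\Omega$, we have $E_j(x)\subset E_i(x)\subset2^{j-i}E_j(x)$ and $D\subset E_0(x)$.*

*(c) If $X$ is $j$-separated, then $|X|\le2^{CL}$. Each of the sets $x+\frac15E_i(x)$, $x\in X$, meets at most $P2^{d(j-i)}$ of them.*

*(d) Let $i<j$. Every $X\subset\Omega$ has an $i$-separated subset $X'$ in which each $x\in X$ has a parent $x'$ with $|x-x'|_{x',i}\le\rho$. Moreover, $\phi_{x',i}=1$ on $Q_j(x)$.*

*Proof.* Parts (a) and (b) follow by comparing denominators in (1).

For (c), the translates $x+\rho^22^{-L}D$ are disjoint and lie in $o+(C_0+1)D$, which bounds $|X|$. Suppose the sets belonging to $x$ and $y$ meet. Applying (a) at a common point gives $\frac23E_i(x)\subset E_i(y)\subset\frac32E_i(x)$ and $y\in x+\frac12E_i(x)$. For all such $y$, the sets $y+\frac23\rho^22^{i-j}E_i(x)$ are disjoint and lie in $x+E_i(x)$. Compare volumes.

For (d), take a maximal $i$-separated subset. By (a),
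$$(x+\rho^2E_i(x))\cap(x'+\rho^2E_i(x'))\ne\emptyset\ \Longrightarrow\ |x-x'|_{x',i}\le3\rho^2,\tag{7}$$
so parents exist. For $y\in Q_j(x)$, we have $|y-x'|_{x',i}\le\rho+(1+\rho)(r_j+\rho)\le r_j+3\rho\le r_i$. ∎

### 4.3 Parallelization parameters

The next proposition is the main step. Either the dilates in Lemma 4 fit inside slightly coarser Macbeath regions, and then overlap moderately, or some direction has hardly shrunk between the two levels. In the second case we localize along that direction. Such localizations can be nested at most $d'$ times.

**Proposition 1.** *Let $0\le j\le L$. Let $X$ be $j$-separated, with $\Sigma(f)\subset\rho E_j(x)$ for all $x\in X$. Then every $u$ supported in $\Omega$ satisfies*
$$\sum_{x\in X}\|\phi_{x,j}u\|_f^2\le\exp(Cq^d\log q)\,\|u\|_f^2 .$$

*Proof.* A *configuration of rank $k$ and length $\ell$* consists of a level $j\ge\ell-L$, a symbol $f$, a body $B$, a vector $u$ supported in $\Omega\cap(z+B)$ for some $z$, and a $j$-separated set $X$. For every $x\in X$ we require:

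1. $\Sigma(f)\subset\rho E_j(x)$;
2. $B\subset\rho E_{j-\ell}(x)$;
3. $|v|_{x,j}\le\rho|v|_B$ on some $k$-dimensional subspace $V_x$.

Let $\Lambda_k(\ell)\ge1$ be the least constant such that $\sum_X\|\phi_{x,j}u\|_f^2\le\Lambda_k(\ell)\|u\|_f^2$ in all these configurations. We always discard the points $x$ for which $Q_j(x)$ misses $z+B$.

If $\ell=0$ or $k=d'$, then $B\subset\rho E_j(x)$. All the sets $x+\frac15E_j(x)$ then contain $z$, so $|X|\le P$. Lemma 2(a) gives
$$\Lambda_k(0)\le P,\qquad\Lambda_{d'}(\ell)\le P.\tag{8}$$
We claim that, for $k<d'$ and $1\le t\le\ell$,
$$\Lambda_k(\ell)\le P2^{dt}+P\,\Lambda_{k+1}(t)\,\Lambda_k(\ell-t).\tag{9}$$
Put $i=j-t$, and choose $R=CL$ so that $|X|e^{-R/2}\le1$. Call $x\in X$ *good* if
$$|v|_{x,i}\le\tfrac1{10}\qquad\text{for all }v\in4B\cap2RE_j(x),$$
and *bad* otherwise.

*Good points.* Let $g$ be the blur of $f$ at $B$. By Lemma 2(c), the norms of $f$ and $g$ are equivalent on vectors supported in $z+B$. Lemma 4 with $K'=K_j$ gives
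$$\|\phi_{x,j}u\|_g^2\le P\big(\Delta_g(u;x+RE_j(x))+e^{-R/2}\|u\|_g^2\big).$$
The stencil of $g$ maps $u$ to a vector supported in $z+2B$. We may therefore multiply the test vectors in $\Delta_g$ by a cutoff equal to $1$ on $z+2B$ and supported in $z+3B$. This multiplication is bounded for $\|\cdot\|_g$ by Lemma 1, since $g\asymp f_{3B}$. Thus
$$\Delta_g(u;x+RE_j(x))\lesssim\Delta_g(u;W_x),\qquad W_x=(x+RE_j(x))\cap(z+3B).$$

Choose $y_0\in Q_j(x)\cap(z+B)$. For $y\in W_x$, we have $y-y_0\in4B\cap2RE_j(x)$. Goodness and condition 1 now imply
$$W_x+\Sigma(g)\subset x+\big(\tfrac1{10}+\tfrac1{100}+\rho\big)E_i(x)\subset x+\tfrac15E_i(x).$$
By Lemmas 6(c) and 5(a), (b), the good points contribute at most $P2^{dt}\|u\|_f^2$.

*Bad points.* Choose parents $X'$ at level $i$ for the set of bad points. By Lemma 6(b), the data $(i,f,B,u,X')$ form a configuration of rank $k$ and length $\ell-t$. With $u_{x'}=\phi_{x',i}u$, it follows that
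$$\sum_{x'\in X'}\|u_{x'}\|_f^2\le\Lambda_k(\ell-t)\|u\|_f^2.\tag{10}$$
For each child $x$ of $x'$ we have $\phi_{x,j}u=\phi_{x,j}u_{x'}$.

Fix $x'$ and put $A=B\cap E_i(x')$ and $B'=\frac{\rho}{200R}A$. The vector $u_{x'}$ is supported in a translate of $2A$. By Lemma 2(b), it is a sum of at most $P$ pieces of norm at most $P\|u_{x'}\|_f$, each supported in $\Omega$ and in a translate of $B'$.

We check that each piece, together with $B'$ and the children of $x'$, forms a configuration at level $j$ of rank $k+1$ and length $t$. Condition 1 is unchanged. Condition 2 follows from $E_i(x')\subset2E_i(x)$.

For condition 3, the badness of $x$ provides $v$ with
$$|v|_B\le4,\qquad|v|_{x,j}\le2R,\qquad|v|_{x,i}>\tfrac1{10}.$$
Let $w=v_0+\lambda v$ with $v_0\in V_x$. Then
$$|v_0|_{x,i}\le|v_0|_{x,j}\le\rho(|w|_B+4|\lambda|).$$
Hence $|\lambda|/10\le|w|_{x,i}+\rho|w|_B+4\rho|\lambda|$, which gives
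$$|\lambda|\le20(|w|_{x,i}+|w|_B)\le60|w|_A.$$
In particular $v\notin V_x$. On the $(k+1)$-dimensional space $V_x+\mathbb Rv$ we obtain
$$|w|_{x,j}\le\rho(|w|_B+4|\lambda|)+2R|\lambda|\le200R|w|_A=\rho|w|_{B'},$$
as required.

The children of $x'$ therefore contribute at most $P\Lambda_{k+1}(t)\|u_{x'}\|_f^2$. Together with (10), this proves (9).

*Solving the recurrence.* Put $\ell_k=L/q^k$ and $\lambda_k=\log\Lambda_k(\ell_k)$. Apply (9) $q$ times with $t=\ell_{k+1}$, and then (8). This gives
$$\lambda_k\le q\lambda_{k+1}+Cq\log L+C\ell_{k+1},\qquad\lambda_{d'}\le C\log L .$$
Hence $\lambda_0\le C(q^d\log L+L/q)\le Cq^d\log q$.

Finally, split the given $u$ by Lemma 2(b) into at most $P$ pieces supported in translates of $B=\rho D$. Since $D\subset E_0(x)\subset E_{j-L}(x)$, each piece gives a configuration of rank $0$ and length $L$. ∎

Near the boundary, Macbeath regions can be thinner than the stencil. We remove the restriction on $\Sigma(f)$ by induction on the number of coefficients.

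**Proposition 2.** *Let $f$ be any symbol and let $X$ be $L$-separated. If $u$ is supported in $\Omega$ and $v_x$ is supported in $\Omega\cap Q_L(x)$, then*
$$\sum_{x\in X}\|\phi_{x,L}u\|_f^2\le\exp(Cq^d\log q)\|u\|_f^2,\qquad\Big\|\sum_{x\in X}v_x\Big\|_f^2\le P\sum_{x\in X}\|v_x\|_f^2 .$$

*Proof.* We use induction on $|\Sigma(f)|$. All vectors are supported in $o+C_0D$. By Lemma 2(c), replacing $f$ by its blur at $\rho D$ costs a factor $P$. We may thus assume that $\Sigma(f)\subset\rho E_0(x)$ for all $x$.

Let $i(x)$ be the largest $i\le L$ with $\Sigma(f)\subset\rho E_i(x)$. At the cost of a factor $L+1$, assume that $i(x)=i$ for all $x\in X$.

If $i=L$, the first inequality is Proposition 1. The second follows from Lemmas 5(a) and 6(c), because $Q_L(x)+\Sigma(f)\subset x+\frac15E_L(x)$. This includes the base case $\Sigma(f)=\{0\}$.

If $i<L$, choose parents at level $i$. Let $u_{x'}=\phi_{x',i}u$, and let $w_{x'}$ be the sum of $v_x$ over the children of $x'$. Both are supported in $Q_i(x')$. The same two arguments, at level $i$, give
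$$\sum\|u_{x'}\|_f^2\le\exp(Cq^d\log q)\|u\|_f^2,\qquad\Big\|\sum w_{x'}\Big\|_f^2\le P\sum\|w_{x'}\|_f^2 .$$
On vectors supported in $Q_i(x')$, the symbol $f$ is equivalent within a factor $P$ to its blur at $\rho E_{i+1}(x')$. By maximality of $i$, that blur has fewer coefficients. Apply the induction hypothesis to it and to the children of $x'$, using $\phi_{x,L}u=\phi_{x,L}u_{x'}$. There are at most $s$ induction steps, so the bounds keep their stated form. ∎

**Proposition 3.** *The sets formed in one call of Algorithm 1 satisfy $\sum_x|S_x^+|\le P|\Omega|$ and*
$$\exp(-Cq^d\log q)(\mathbf M_\Omega)^{-1}\preceq\sum_x(\mathbf M_{S_x})^{-1}\preceq\sum_x(\mathbf M_{S_x^+})^{-1}\preceq P(\mathbf M_\Omega)^{-1}.$$

*Proof.* If $y$ is selected after $x$, then $|y-x|_{x,L}>\rho/C_0>3\rho^2$. By (7), the selected points are $L$-separated. Since $S_x^+\subset Q_L(x)$, Lemma 6(c) gives the size bound. Proposition 2 and Lemma 5(b) give the last matrix inequality. The middle one holds because $S_x\subset S_x^+$.

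Take cutoffs $0\le\beta_x\le1$, equal to $1$ on $x+A_x$ and supported in $x+2A_x$, with $[\beta_x]_{A_x}\lesssim1$. Put
$$\chi_x=\beta_x\prod_{y\text{ selected before }x}(1-\beta_y).$$
Every point is eventually marked, so $\sum\chi_x=1$ on $\Omega$. By Lemma 6(a), (c), at most $P$ factors are nonconstant on the support of $\beta_x$, and their bodies are comparable. Hence $[\chi_x]_{E_L(x)}\le P$.

As $\chi_xu=\chi_x\phi_{x,L}u$, Lemma 2(a) gives $\|\chi_xu\|_f\le P\|\phi_{x,L}u\|_f$. Proposition 2 and Lemma 5(c) give the first inequality. ∎

### 4.4 The block solver

**Lemma 7.** *Let $A$ be a centered ellipsoid with semi-axes between $n^{-C}$ and $n^C$, and let $x\in\mathbb Z^d$. Let $S$ and $S^+$ be the sets of all lattice points of $x+2A$ and $x+3A$. There is a matrix $\mathbf H$ with*
$$C^{-1}(\mathbf M_S)^{-1}\preceq\mathbf H\preceq(\mathbf M_{S^+})^{-1}.$$
*It can be set up in $|S|\log^Cn$ operations, and applied in $O(|S|\log n)$ operations with depth $O(\log n)$.*

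*Proof.* Lattice reduction [18] gives a basis $w_i$ of $\mathbb Z^d$ with bounded orthogonality defect in the norm of $A$. Thus, for a constant $C_1=C_1(d)$ and all real $t_i$,
$$\max_i|t_i||w_i|_A\le C_1\Big|\sum t_iw_i\Big|_A .$$
Let $n_i\ge1$ be the least power of two with $n_i|w_i|_A>8C_1$, and let $\mathcal L$ be the lattice generated by the $n_iw_i$. Then $\mathcal L\cap8A=\{0\}$, and
$$\det\mathcal L=\prod n_i\lesssim\prod(1+1/|w_i|_A)\lesssim|S|.$$

Let $g$ be the blur of $f$ at $A$, and let $\mathbf G$ be convolution with its stencil on $\mathbb Z^d/\mathcal L$. The eigenvalues of $\mathbf G$ are values of $g>0$, so $\mathbf G$ is inverted by FFT. If $v$ is supported in $S^+$ and $\tilde v$ is its periodization, then $\Sigma(g)\subset A$ implies
$$\langle\tilde v,\mathbf G\tilde v\rangle=\|v\|_g^2\asymp\|v\|_f^2.\tag{11}$$

Take a piecewise polynomial cutoff $\phi$, equal to $1$ on $x+2A$ and supported in $x+3A$, with $[\phi]_A\lesssim1$. Its periodization has Fourier coefficients
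$$|c_\eta|\lesssim\frac{\operatorname{vol}A}{\det\mathcal L}(1+|\eta|_{A^\circ})^{-m},\qquad\eta\in2\pi\mathcal L^* .$$
The basis dual to $n_iw_i$ lies in $A^\circ$. For $r\ge1$, the set $rA^\circ$ therefore contains $O(r^d\det\mathcal L/\operatorname{vol}A)$ of these frequencies. As in Lemma 1(b), multiplication by the periodized cutoff is bounded in the energy norm of $\mathbf G$.

Let $\mathbf F$ map a periodic function $w$ to $\phi w$, and put $\mathbf H'=\mathbf F\mathbf G^{-1}\mathbf F^\top$. Then
$$\langle h,\mathbf H'h\rangle=\sup_w\frac{|\langle h,\mathbf Fw\rangle|^2}{\langle w,\mathbf Gw\rangle}.$$
The multiplier bound and (11) give $\|\mathbf Fw\|_f^2\lesssim\langle w,\mathbf Gw\rangle$, so $\mathbf H'\preceq C(\mathbf M_{S^+})^{-1}$. Every $v$ supported in $S$ equals $\mathbf F\tilde v$, so (11) gives $(\mathbf M_S)^{-1}\preceq C\mathbf H'$. Take $\mathbf H$ to be a constant multiple of $\mathbf H'$. ∎

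## 5 Analysis and Comparison with Existing Methods

### 5.1 A non-elliptic example

Let $\Omega$ consist of the lattice points of a three-dimensional ball of diameter $n$. For a fixed integer $r\ge1$ and $0<\mu<4$, take
$$f(\omega)=(6-\mu-2\cos\omega_1-2\cos\omega_2-2\cos\omega_3)^{2r}.$$
For $r=1$, this is the least squares problem for the discrete Helmholtz operator, with the unknown supported in the ball. The symbol vanishes on a surface, and a modulated bump shows that $\operatorname{cond}(\mathbf M_\Omega)\gtrsim n^{2r}$.

The usual condition number estimate for conjugate gradients therefore gives no better than $N^{1+r/3}$ operations. Classical nested dissection takes $O(N^2)$. Theorem 2 gives $N^{1+o(1)}\log(1/\varepsilon)$.

More generally, Theorem 2 covers the deconvolution problem $\min\|p*u-y\|_2$ over $u$ supported in $\Omega$, for every nonzero real filter $p$ with a bounded number of taps. Its normal equations have symbol $|\hat p|^2$.

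### 5.2 Comparison with list sampling

Short windows cannot give the ratio $\theta/\sigma_1$ of Theorem 1, even for three-point stencils.

**Proposition 4.** *Let $f(\omega)=2-2\cos\langle\omega,k\rangle$ with $k\in\mathbb Z^d\setminus\{0\}$. Let $I\subset\Omega$ be a maximal progression with difference $k$ and $\ell$ points. If no block of a sampling contains more than $\tau$ consecutive points of $I$, then $\sigma_1\lesssim(\tau/\ell)^2\theta$.*

*Proof.* The projector $\mathbf M_\Omega^{1/2}(\mathbf M_S)^{-1}\mathbf M_\Omega^{1/2}$ fixes $\mathbf M_\Omega^{1/2}e_y$ whenever $y\in S$. Hence $\mathbb P(y\in\hat S)\le\theta$.

All the matrices involved leave $\mathbb R^I$ invariant. On this space, $(\mathbf M_S)^{-1}$ is at most $C\tau^2$ times the coordinate projection onto $S$. Thus $\mathbb E[(\mathbf M_{\hat S})^{-1}]\preceq C\tau^2\theta\,\mathbf I$ there. Since $\lambda_{\min}(\mathbf M_I)\le\pi^2/\ell^2$, the claim follows. ∎

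A sampling that serves all stencils must therefore cover a substantial part of every lattice chord with a single block. Macbeath regions adapt to the chords in all directions at once.

## 6 Conclusion

For scalar stencils with nonnegative symbol on convex domains, overlapping blocks and FFT steps remove the dependence of PSN on conditioning, at an overhead of $n^{o(1)}$ for fixed $d$ and $s$. The result is asymptotic and assumes exact arithmetic. The constants are large, and we make no claim about practical performance. We do not know whether the overhead can be made polylogarithmic on all convex domains. Nonconvex domains and matrix-valued symbols are not covered.

## Appendix A: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Consider a call with argument $\Omega'$. Measure positions from $o$ and put $\delta=2^{-L}$.

*Output blocks.* If $x\in(1-\delta)K$, then
$$x+\tfrac12E_L(x)\subset\tfrac12(1-\delta)K+\tfrac12(1+\delta)K=K.$$
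Every argument $\Omega'$ contains all lattice points of its convex hull. Hence all lattice points of $x+3A_x$ belong to $\Omega'$, and Lemma 7 applies to $S_x$ and $S_x^+$.

*Recursion depth.* Otherwise there is $\xi$ with $\max_K\langle\xi,\cdot\rangle=1$ and $\langle\xi,x\rangle>1-\delta$. By (1), $|\langle\xi,\cdot\rangle|\le2\delta$ on $E_L(x)$. Thus $S_x$ lies in the cap $K\cap\{\langle\xi,\cdot\rangle\ge1-3\delta\}$.

The width of $K$ measured by $\xi$ is at least $1$. The volume of $K$ is at least $1/d$ times its width times its largest section. Therefore
$$\operatorname{vol}(\operatorname{conv}S_x)\le3d\delta\operatorname{vol}K\le2^{-L/2}\operatorname{vol}K .$$
Measured in its affine hull, a lattice polytope in $[0,n]^d$ has volume between $1/d!$ and $Cn^d$. So the dimension drops after at most $C(1+\log n/L)\le Cq$ generations. The recursion has depth at most $Cq$.

*Spectral and size bounds.* Apply Proposition 3 at each internal call and Lemma 7 at each FFT block. The accumulated factor is at most
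$$\exp(Cq^d\log q)^{Cq}\le\exp(Cq^{d+1}\log q)\le\Gamma.$$
This proves (2). By the size bound in Proposition 3, the arguments of all calls and all output blocks have total size at most $P^{Cq}N\le\Gamma N$.

*Setup cost.* A separation query for $K$ is a linear program in at most $d+1$ variables with $O(|\Omega'|)$ constraints. It takes $O(|\Omega'|)$ operations [19]. Two such queries give a separation oracle for $E_L(x)$.

Within their affine hulls, all these convex sets contain a ball of radius $n^{-C}$ and lie in a ball of radius $n^C$. The shallow-cut ellipsoid method [18, §4.6] finds an inscribed ellipsoid whose concentric $C_0$-dilate contains the set, using $\log^Cn$ queries and operations. For a symmetric set, this ellipsoid may be recentered at the origin. This supplies $o$ and the $A_x$.

The affine hull and a basis of its lattice take $O(|\Omega'|)+\log^Cn$ operations. A call selects at most $2^{CL}$ points by Lemma 6(c), so its own cost is at most $2^{CL}|\Omega'|\log^Cn$. Summing over all calls gives at most $\Gamma N$. The stencil enters only through the matrices of Lemma 7, so the blocks do not depend on it. ∎

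**Proof of Theorem 2.** (a) We follow the computation in [1]. Let $e=u^k-u^*$, $g=\mathbf M_\Omega e$ and $\bar{\mathbf H}=J^{-1}\sum_a\mathbf H_a$. Theorem 1 gives
$$\mathbf H_a\mathbf M_\Omega\mathbf H_a\preceq\mathbf H_a,\qquad\bar{\mathbf H}\mathbf M_\Omega\bar{\mathbf H}\preceq(\Gamma/J)\bar{\mathbf H}.$$
Conditioning on $u^k$ and using independence,
$$\begin{aligned}
\mathbb E\|u^{k+1}-u^*\|_f^2&\le\|e\|_f^2-\Big(\frac{2c}b-\frac{c+c(c-1)\Gamma/J}{b^2}\Big)\langle g,\bar{\mathbf H}g\rangle\\
&=\|e\|_f^2-\frac cb\langle g,\bar{\mathbf H}g\rangle\le\Big(1-\frac c{b\,\Gamma J}\Big)\|e\|_f^2 .
\end{aligned}$$
For $c\le J$ we have $b\le2\Gamma$, so $O(\Gamma^2(J/c)\log(1/\varepsilon))$ iterations suffice.

Stencil neighbors can be listed once by sorting $\Omega$. A step on $S_a$ needs the residual only on $S_a$, and so costs $O(|S_a|\log n)$. Its expected cost is $O(\Gamma N\log n/J)$. The expected total work is $O(\Gamma^3N\log n\log(1/\varepsilon))$.

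(b) By (2), the preconditioned condition number is at most $\Gamma^2$. Conjugate gradients started at zero need $O(\Gamma\log(1/\varepsilon))$ iterations. Each takes $O(\Gamma N\log n)$ operations and has depth $O(\log n)$. ∎
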